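# A Short Proof of Single-Point Dataset Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dataset distillation* replaces a training set with a small synthetic set that yields the same model. The main theorem of Izzo and Zou says that one synthetic point is enough for any generalized linear model. We derive this theorem from a single identity: throughout training on that point, the gradient is a positive multiple of the parameter error. The identity also proves that training converges, which the original argument takes for granted. We give a one-line proof of the companion theorem for linear regression. Finally, we show that the companion impossibility theorem for logistic regression is false as stated, and we prove corrected versions.

## 1 Introduction

A training set is rarely used just once. It is revisited whenever a hyperparameter changes or new data arrive, and each visit costs time in proportion to its size. Dataset distillation (DD), proposed in [12], aims to avoid this cost by training on a few synthetic examples instead.

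Izzo and Zou [4] asked how few examples suffice if the model must be recovered exactly. Their main result, Theorem 1 of [4], is that a generalized linear model (GLM) needs only one. We give a simpler explanation of this result. Gradient descent on their synthetic point is gradient descent on the squared distance to the target model, and the link function only rescales the steps. Our contributions are the following:

- We prove the single-point theorem, for the same models and the same synthetic point, by one application of the mean value theorem. The same formula gives geometric convergence.
- We derive the $d$-point distillation for linear regression from the Pythagorean theorem.
- For logistic regression, we exhibit arbitrarily large datasets with distinct features whose regularization path is reproduced by three points. This contradicts Theorem 4 of [4], and we prove lower bounds to replace it.

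The proof of the main theorem is independent of the last two items.

## 2 Related Work

The closest work is [4], which contains the simplest proof of the single-point theorem for all GLMs that we know of. Both of our distilled datasets are taken from that paper. Distillation for linear and kernel ridge regression is analyzed in [10, 8, 2]. In particular, [2] shows that one point per class suffices in many such settings.

Single-example constructions also occur in machine teaching. In [6], a ridge regression model is taught with one example parallel to the target. Examples parallel to the learner's error are used in [7, 13], with a scale that may depend on the learning rate. Linearizing the link with the mean value theorem is a known device. It appears in the proof of [11, Theorem 4.1], which treats the square loss with an activation whose derivative is bounded above and away from zero. Our observation is that, for the point chosen in [4], this device gives the whole proof.

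The orthogonal decomposition we use for least squares is classical [3]. A related realization of quadratic losses by synthetic examples appears in [5, Lemma B.1]. Our logistic lower bounds follow the plan of [4], which is to extend an equality of gradients beyond the trained models. We justify the extension differently, in one case by a theorem of Ax [1].

## 3 Notation & Formal Problem Statement

A dataset is a finite nonempty multiset of pairs $(x,y)\in\mathbb R^d\times\mathbb R$. We write $\theta(\mathcal D)$ for the model trained on $\mathcal D$, and $\theta^\lambda(\mathcal D)$ when the penalty $\lambda\|\theta\|^2$ is added to the loss. The original dataset is $\mathcal D_{\rm orig}=\{(x_i,y_i)\}_{i=1}^n$, and we abbreviate its model by $w=\theta(\mathcal D_{\rm orig})$. The following three tasks were formulated in [4].

**Definition 1.** *Single-model distillation (SD) asks for a dataset $\mathcal D_{\rm dist}$ with $\theta(\mathcal D_{\rm dist})=w$.*

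**Definition 2.** *Hyperparameter distillation (HD) asks that $\theta^\lambda(\mathcal D_{\rm dist})=\theta^\lambda(\mathcal D_{\rm orig})$ at every $\lambda\ge0$.*

**Definition 3.** *Combination distillation (CD) asks that $\theta(\mathcal D_{\rm dist}\cup\mathcal D)=\theta(\mathcal D_{\rm orig}\cup\mathcal D)$ for every dataset $\mathcal D$, where multiplicities add in the union.*

## 4 Theoretical Results

### 4.1 Single-Model Distillation

A GLM with canonical link $g$ has conditional density $h(y)\exp(yx^\top\theta-b(x^\top\theta))$. Up to a constant, the negative log-likelihood of an example is
$$b(x^\top\theta)-y\,x^\top\theta .$$
The function $b$ is smooth on an open interval, $b'=g^{-1}$ is the mean of $y$, and $b''$ is its variance [9]. The variance is positive, since otherwise $y$ would be constant and no link would exist. The interval must contain $0$ and $\|w\|^2$ for the initialization and label below to make sense.

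Gradient descent (GD) is the iteration $\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t)$. As in [4], the trained model is the stationary point at which GD arrives.

**Theorem 1.** *Fix any GLM, and run GD from $\theta_0=0$ on the negative log-likelihood $\mathcal L$ of*
$$\mathcal D_{\rm dist}=\{(w,\;g^{-1}(\|w\|^2))\}.$$

*(a) Whatever the step sizes, the only stationary point to which GD can converge is $w$. Thus $\mathcal D_{\rm dist}$ achieves SD.*

*(b) Let $m$ and $M$ be the minimum and maximum of $b''$ on $[0,\|w\|^2]$. For any constant step size $\eta>0$ with $\eta M\|w\|^2\le1$, GD does converge, and*
$$\|\theta_t-w\|\le(1-\eta m\|w\|^2)^t\,\|w\|.$$

Part (a) is Theorem 1 of [4] in full, and part (b) is additional. Convergence requires some restriction on the steps, since for $b(z)=z^2/2$ the iterates diverge when $\eta\|w\|^2>2$.

The proof in [4] confines the iterates to a line, assumes that they reach a stationary point, writes a scalar equation for that point, and solves it by inverting the link. Convergence is left to a separate argument. The usual theorem for losses with globally Lipschitz gradients does not directly supply one, as it excludes Poisson regression. We instead show that
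$$\nabla\mathcal L(\theta)=b''(\xi)\,\|w\|^2\,(\theta-w)\qquad\text{for }\theta\in\operatorname{span}(w),$$
for some $\xi$ depending on $\theta$. The invariant line, its unique stationary point, and the convergence can all be read from this formula.

The formula also accommodates ridge regularization. Adding $\lambda\|\theta\|^2$ to the loss and $2\lambda$ to the label adds $2\lambda(\theta-w)$ to the gradient. Hence one point with a real label also suffices for every ridge-regularized GLM. For the square loss, this is the construction of [6, Proposition 1].

### 4.2 Hyperparameter and Combination Distillation

For linear regression, the loss is $\mathcal L(\theta)=\|X\theta-Y\|^2$, where $X$ is the design matrix and $Y$ is the response vector. The next statement contains Theorem 3 of [4]. Its proof inverts no matrix, so it needs no assumption on the rank of $X$.

**Theorem 2.** *Let $w$ be a least-squares solution. Let $v_1,\dots,v_d$ be the right singular vectors of $X$, with singular values $\sigma_i\ge0$, and put $\tilde x_i=\sigma_iv_i$. The loss of $\mathcal D_{\rm dist}=\{(\tilde x_i,\tilde x_i^\top w)\}_{i=1}^d$ differs from the original loss by a constant. Consequently $\mathcal D_{\rm dist}$ achieves HD and CD, and it preserves the minimizers under every data-independent regularizer.*

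For logistic regression, let $p(t)=1/(1+e^{-t})$. Following [4], we use the averaged cross-entropy loss, whose gradient is
$$G_{\mathcal D}(\theta)=\frac1{|\mathcal D|}\sum_{(x,y)\in\mathcal D}\big(p(x^\top\theta)-y\big)x .$$
The original labels lie in $\{0,1\}$. Theorem 4 of [4] asserts that HD and CD each need $n$ points whenever the $x_i$ are distinct. Its proof applies the identity theorem to a set with an accumulation point, which is insufficient in more than one variable. For HD, the assertion itself fails.

**Theorem 3.** *For every $r\ge1$, there is a dataset with $3r$ distinct features in $\mathbb R^2$ and binary labels that has an HD consisting of three points with binary labels.*

The bound does hold for ridge-regularized CD, which is the case considered in the proof in [4]. It also holds for HD on generic data.

**Theorem 4.** *For logistic regression, the following bounds hold even if the distilled labels may be arbitrary real numbers.*

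*(a) If training uses a fixed ridge strength $\lambda>0$, every CD has exactly $n$ points.*

*(b) Let $u=\frac1n\sum_i(y_i-\frac12)x_i$. Every HD has at least as many points as there are distinct nonzero numbers among $|u^\top x_1|,\dots,|u^\top x_n|$. For Lebesgue-almost every choice of features, this count is $n$.*

## 5 Discussion

Both positive results become immediate once they are written in terms of the error $\theta-w$. For the single GLM point, the gradient is a multiple of the error. For linear regression, the loss is a quadratic form in the error plus a constant, and this form is a sum of $d$ squares.

**Limitations & Future Work** The original proof of Theorem 1(a) is already short, and ours shares its observation that GD stays on a line. The saving in length is therefore modest. The main gain is that one identity replaces the separate steps and also supplies convergence. We offer no simplification of the kernel regression bound in [4].

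Theorem 4(b) is a correction, and its proof is not elementary because it relies on Ax's theorem. An elementary argument would be of interest, especially one that extends to approximate distillation.

## References

[1] James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

[2] Yilan Chen, Wei Huang, and Tsui-Wei Weng. Provable and efficient dataset distillation for kernel ridge regression. In *NeurIPS*, 2024.

[3] Gene H. Golub and Charles F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, 4th edition, 2013.

[4] Zachary Izzo and James Zou. A theoretical study of dataset distillation. In *Mathematics of Modern Machine Learning Workshop at NeurIPS*, 2023.

[5] Guang Li, Takahiro Ogawa, and Miki Haseyama. The composition gap in dataset distillation. *arXiv:2609.34343*, 2026.

[6] Ji Liu and Xiaojin Zhu. The teaching dimension of linear learners. *arXiv:1512.02181*, 2015.

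[7] Weiyang Liu, Bo Dai, Ahmad Humayun, Charlene Tay, Chen Yu, Linda B. Smith, James M. Rehg, and Le Song. Iterative machine teaching. *arXiv:1705.10470*, 2017.

[8] Alaa Maalouf, Murad Tukan, Noel Loo, Ramin Hasani, Mathias Lechner, and Daniela Rus. On the size and approximation error of distilled sets. In *NeurIPS*, 2023.

[9] Peter McCullagh and John A. Nelder. *Generalized Linear Models*. Chapman and Hall, 2nd edition, 1989.

[10] Timothy Nguyen, Zhourong Chen, and Jaehoon Lee. Dataset meta-learning from kernel ridge-regression. In *ICLR*, 2021.

[11] Samet Oymak and Mahdi Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *arXiv:1812.10004*, 2018.

[12] Tongzhou Wang, Jun-Yan Zhu, Antonio Torralba, and Alexei A. Efros. Dataset distillation. *arXiv:1811.10959*, 2018.

[13] Chen Zhang, Xiaofeng Cao, Yi Chang, and Ivor W. Tsang. One-shot machine teaching: Cost very few examples to converge faster. *arXiv:2212.06416*, 2022.

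## A Proofs Deferred from Section 4.1

*Proof of Theorem 1.* (a) For $\theta\in\operatorname{span}(w)$, the mean value theorem gives a $\xi$ between $w^\top\theta$ and $w^\top w$ such that
$$\nabla\mathcal L(\theta)=\big(b'(w^\top\theta)-b'(w^\top w)\big)w=b''(\xi)\,ww^\top(\theta-w)=b''(\xi)\,\|w\|^2(\theta-w).\tag{1}$$
So GD from $0$ never leaves the closed set $\operatorname{span}(w)$, and since $b''>0$, the only stationary point in that set is $w$.

(b) By (1),
$$\theta_{t+1}-w=\big(1-\eta\,b''(\xi_t)\|w\|^2\big)(\theta_t-w).$$
If $\theta_t$ lies on the segment from $0$ to $w$, as $\theta_0$ does, then $\xi_t\in[0,\|w\|^2]$ and the factor lies in $[0,\,1-\eta m\|w\|^2]$. Thus $\theta_{t+1}$ lies on the segment too, and the bound follows by induction. □

## B Proofs Deferred from Section 4.2

*Proof of Theorem 2.* The residual $Xw-Y$ is orthogonal to the columns of $X$, and $X^\top X=\sum_i\tilde x_i\tilde x_i^\top$. By the Pythagorean theorem,
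$$\|X\theta-Y\|^2-\|Xw-Y\|^2=\|X(\theta-w)\|^2=\sum_{i=1}^d(\tilde x_i^\top\theta-\tilde x_i^\top w)^2 .$$
The right side is the distilled loss. Adding the same regularizer or the same extra data to both losses leaves their difference constant. □

*Proof of Theorem 3.* Let $\mathcal D_r$ consist of the points
$$((1,a),0)\ \text{ for } a\in\{j-\tfrac{r+1}2:1\le j\le r\},\qquad ((1,a),1)\ \text{ for } a\in\{\pm r,\dots,\pm(2r-1)\}.$$
The $3r$ features are distinct and span $\mathbb R^2$, so the objective is strictly convex for every $\lambda\ge0$. The values of $a$ sum to zero within each class. Hence the gradient of the regularized objective at $\theta=(t,0)$ is
$$\big(p(t)-\tfrac23+2\lambda t,\;0\big).$$
This expression does not involve $r$, and it vanishes at some $t\in(0,\log2]$ by the intermediate value theorem. Therefore $\theta^\lambda(\mathcal D_r)=\theta^\lambda(\mathcal D_1)$ for all $\lambda\ge0$, and $\mathcal D_1$ has three points. □

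*Proof of Theorem 4.* Write $\mathcal D_{\rm dist}=\{(\tilde x_j,\tilde y_j)\}_{j=1}^k$.

(a) The model $\theta^\lambda(\mathcal D)$ is the unique zero of
$$F_{\mathcal D}(\theta)=|\mathcal D|\,\big(G_{\mathcal D}(\theta)+2\lambda\theta\big),$$
and $F_{\mathcal D}$ is additive under unions of datasets. We show that adding one example can move the trained model to any $\theta$ near $0$.

Put $v=F_{\rm orig}(\theta)+2\lambda\theta$. For all $\theta$ in a neighborhood of $0$, we have $\theta^\top v<1/4$. The function $c\mapsto c-1-e^{c\,\theta^\top v}$ is then negative at $0$ and positive at $4$, so it has a root $c$. For $\mathcal D=\{(cv,1)\}$, we get
$$F_{\mathcal D}(\theta)=-\frac{cv}{1+e^{c\,\theta^\top v}}+2\lambda\theta=-F_{\rm orig}(\theta).$$
Thus $\theta=\theta^\lambda(\mathcal D_{\rm orig}\cup\mathcal D)$, and CD forces $F_{\rm dist}(\theta)=-F_{\mathcal D}(\theta)=F_{\rm orig}(\theta)$.

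The real-analytic functions $F_{\rm dist}$ and $F_{\rm orig}$ therefore agree on an open set, and hence everywhere. We finish as in [4]. Their difference is $2\lambda(k-n)\theta$ plus a bounded function, so $k=n$.

(b) We use the following theorem of Ax [1, statement (SP)].

> If $f_1,\dots,f_N\in\mathbb C[[s]]$ have zero constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(s,f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ has transcendence degree at least $N$ over $\mathbb C(s)$.

We may assume that some $u^\top x_i$ is nonzero. By the analytic implicit function theorem, the equation $\theta=-sG_{\rm orig}(\theta)$ has an analytic solution $\theta(s)$ near $s=0$, with $\theta(0)=0$ and $\theta'(0)=-G_{\rm orig}(0)=u$. For small $s>0$, this solution is the trained model at $\lambda=1/(2s)$. HD therefore gives the power series identities
$$\theta(s)=-sG_{\rm orig}(\theta(s))=-sG_{\rm dist}(\theta(s)).\tag{2}$$

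Let $z$ range over the features of both datasets. The series $z^\top\theta(s)$ generate a finitely generated torsion-free abelian group. Choose a $\mathbb Z$-basis $f_1,\dots,f_N$ of this group, which satisfies the hypotheses of Ax's theorem. Write
$$z^\top\theta(s)=\sum_l a_l(z)f_l(s),\qquad a_l(z)\in\mathbb Z.$$
In the formulas for $G_{\rm orig}$ and $G_{\rm dist}$, replace each $e^{z^\top\theta}$ by $\prod_lT_l^{a_l(z)}$. This gives vectors of rational functions $R_{\rm orig}(T)$ and $R_{\rm dist}(T)$, defined whenever all $T_l>0$. With $E=(e^{f_1},\dots,e^{f_N})$, equation (2) becomes
$$\theta(s)=-sR_{\rm orig}(E)=-sR_{\rm dist}(E).$$

Each $f_l$ is a linear combination of the coordinates of $\theta(s)$, so the first equality places it in $\mathbb C(s,E)$. By Ax's theorem, the $N$ entries of $E$ must be algebraically independent. The second equality now shows that $R_{\rm orig}=R_{\rm dist}$ as rational functions. Substituting $T_l=e^{tf_l'(0)}$ turns $\prod_lT_l^{a_l(z)}$ into $e^{t\,z^\top u}$, so
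$$G_{\rm orig}(tu)=G_{\rm dist}(tu)\qquad\text{for all }t\in\mathbb R.$$

Take the inner product with $u$ and differentiate in $t$. Put $\alpha_i=|u^\top x_i|$ and $\beta_j=|u^\top\tilde x_j|$. Since $p'$ is even, we obtain
$$\frac1n\sum_{i=1}^n\alpha_i^2\,p'(\alpha_it)=\frac1k\sum_{j=1}^k\beta_j^2\,p'(\beta_jt).$$
The functions $t\mapsto p'(\gamma t)$ for distinct $\gamma>0$ are linearly independent. Indeed, $p'(\gamma t)\sim e^{-\gamma t}$ as $t\to\infty$, so the term with the smallest $\gamma$ in a nontrivial relation could not cancel. Every nonzero $\alpha_i$ therefore occurs among the $\beta_j$, which proves the bound.

Finally, fix the labels. The expressions $u^\top x_i$ and $u^\top(x_i\pm x_j)$, for $i\ne j$, are polynomials in the features. None is identically zero, because each reduces to $(y_i-\frac12)\|x_i\|^2/n$ when all features other than $x_i$ vanish. Outside the union of their zero sets, which has measure zero, the $\alpha_i$ are nonzero and distinct. □
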